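\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Boundary Liouville Measures \\ for Vicious Walkers \\ between Two Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ nonintersecting Brownian particles between two walls, started in the remote past and stopped with free end points. They are the eigenangles of a symplectic matrix model for the crossover between the Bogoliubov-deGennes classes $CI$ and $C$. Joint moments of positive powers of the modulus of the characteristic polynomial are evaluated as $N\to\infty$, constants included. The space-time points may lie in the bulk, on the walls, on the free end or at the corners, provided that they stay $N^{-1+\varepsilon}$ away from one another and from the sides on which they do not lie. In the whole subcritical range, the normalized positive powers converge jointly to the Liouville area measure and the Liouville boundary length measure of one Gaussian free field with Neumann boundary conditions and no zero mode. The proofs use no Pfaffian formula. They give the moments and the chaos limits for arbitrary positive Dyson indices of the dynamics and of the end point distribution.
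\end{abstract}

\section{Introduction}

Vicious walkers, introduced by Fisher \cite{F}, are particles conditioned never to meet. Nagao \cite{N} studied their diffusion limit with a wall and free end points. He identified it with a Bogoliubov-deGennes matrix model \cite{AZ} whose symmetry class changes from $C$ to $CI$ at the final time, and he computed the local correlation functions (see also \cite{KTNK,KT}). These functions describe a few walkers next to the wall during a time of order $1/N$. Here we ask what the wall and the free ends do on all the larger scales. We shall find that they form the boundary of a surface of Liouville quantum gravity.

We use the compact version of the model, in which a second wall replaces the soft edge. Take $N$ Brownian particles in $(0,\pi)$, with variance $1/N$ per unit time. Condition them to avoid each other and the walls until a final time. The ground state of the killed motion is
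\begin{equation}
\psi=\prod_{j=1}^N\sin\theta_j\prod_{j<l}(\cos\theta_j-\cos\theta_l),
\qquad 0<\theta_1<\cdots<\theta_N<\pi .
\end{equation}
Let $\tau\ge0$ be the time remaining until the end. When the starting time tends to $-\infty$, only the ground state survives in the transition density from the starting point. The end points then have a density proportional to $\psi$, and the motion in $\tau$ is the Doob transform by $\psi$. This is the case $(\beta_0,\beta)=(1,2)$ of
\begin{equation}
\dd\theta_j=\sqrt{\frac{2}{\beta N}}\,\dd B_j+\frac1N\frac{\partial\log\psi}{\partial\theta_j}\,\dd\tau ,
\qquad \text{density at $\tau=0$}\ \propto\ \psi^{\beta_0}.
\label{MODEL}
\end{equation}
We allow any fixed $\beta_0,\beta>0$. Our object is the modulus of the characteristic polynomial,
\begin{equation}
Z(p)=\prod_{j=1}^N|2\cos\theta-2\cos\theta_j(\tau)|,
\qquad p=(\theta,\tau)\in\Sigma=[0,\pi]\times[0,\infty).
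\end{equation}

Put $b=1/\beta_0-1/\beta$ and
\begin{equation}
K(\theta,\theta';\tau)=-\log\bigl|(1-e^{-\tau+i(\theta-\theta')})(1-e^{-\tau+i(\theta+\theta')})\bigr| .
\end{equation}
Let $X$ be the centered Gaussian field on $\Sigma$ with covariance
\begin{equation}
{\cal C}(p,p')=\frac1\beta K(\theta,\theta';|\tau-\tau'|)+bK(\theta,\theta';\tau+\tau').
\label{COV}
\end{equation}
We need two consequences of the Selberg integral (see \cite{KS,FB}). The $\gamma$-th absolute moment of the characteristic polynomial of the circular $\beta$ ensemble of size $2N$ is
\begin{equation}
M_\beta(\gamma)=\prod_{j=0}^{2N-1}
\frac{\Gamma(1+\frac{j\beta}2)\Gamma(1+\gamma+\frac{j\beta}2)}{\Gamma(1+\frac\gamma2+\frac{j\beta}2)^2}
\sim {\rm const}\cdot N^{\gamma^2/(2\beta)}.
\label{MB}
\end{equation}
The $\gamma$-th moment of $Z$ at a wall under the density $\psi^\beta$ is
\begin{equation}
W_\beta(\gamma)=4^{N\gamma}\prod_{j=1}^{N}
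\frac{\Gamma(\frac12+\gamma+\frac{j\beta}2)\Gamma(1+\frac{(N+j)\beta}2)}
{\Gamma(\frac12+\frac{j\beta}2)\Gamma(1+\gamma+\frac{(N+j)\beta}2)}
\sim {\rm const}\cdot N^{\gamma/2+\gamma^2/\beta}.
\label{WB}
\end{equation}
For $\tau>0$ set $\beta_p=\beta$ and $I_p=bK(\theta,\theta;2\tau)$. For $\tau=0$ set $\beta_p=\beta_0$ and $I_p=0$. Define
\begin{equation}
\Omega(p,\gamma)=e^{\gamma^2I_p/2}\times
\begin{cases}
M_{\beta_p}(\gamma)\,(2\sin\theta)^{-\gamma/2-\gamma^2/(2\beta_p)}, & 0<\theta<\pi,\\
W_{\beta_p}(\gamma), & \theta=0,\pi .
\end{cases}
\end{equation}
A finite subset of $\Sigma$ is called \emph{$\delta$-separated} if its points are at least $\delta$ apart, and each point either lies on, or is at least $\delta$ away from, each of the three sides of $\Sigma$.

\begin{theorem}
Fix $\beta_0,\beta,T,\varepsilon>0$ and $\gamma_1,\dots,\gamma_m>0$. There is $c>0$ such that
\begin{equation}
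\E\prod_{i=1}^mZ(p_i)^{\gamma_i}
=\bigl(1+O(N^{-c})\bigr)\prod_{i=1}^m\Omega(p_i,\gamma_i)
\prod_{i<j}e^{\gamma_i\gamma_j{\cal C}(p_i,p_j)},
\label{FH}
\end{equation}
uniformly over $N^{-1+\varepsilon}$-separated points $p_1,\dots,p_m\in[0,\pi]\times[0,T]$.
\end{theorem}

Let $\Lambda$ be the interior of $\Sigma$, the open side $\tau=0$ (the end), or one of the two open walls. On $\Lambda$ the covariance (\ref{COV}) has the singularity $-v\log|p-p'|$. The dimension $d$ of $\Lambda$ and the coefficient $v$ are, respectively,
\begin{equation}
(d,v)=(2,1/\beta),\quad(1,1/\beta_0),\quad(1,2/\beta).
\end{equation}
The Gaussian multiplicative chaos $\mu_{\Lambda,\gamma}=e^{\gamma X-\gamma^2\E X^2/2}\,\dd p$ on $\Lambda$ is nonzero exactly when $v\gamma^2<2d$ \cite{Ka}.

\begin{theorem}
Fix $\beta_0,\beta>0$. For each $N$, the process (\ref{MODEL}) can be coupled with $X$ so that
\begin{equation}
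\lim_{N\to\infty}\E\left|\int_\Lambda f(p)\frac{Z(p)^\gamma}{\E Z(p)^\gamma}\,\dd p-\int_\Lambda f\,\dd\mu_{\Lambda,\gamma}\right|=0
\end{equation}
for each $\Lambda$, each $\gamma>0$ with $v\gamma^2<2d$, and each bounded measurable $f$ of bounded support. In particular these random measures converge jointly in law.
\end{theorem}

For vicious walkers $b=1/\beta$, so the field $X$ is reflected with the same sign and strength in all three sides. The limits are then the area and boundary length measures of Liouville quantum gravity, as explained in \S 6.

At a single time, chaos limits of characteristic polynomials are known for unitary and Hermitian matrices \cite{W,NSW,BWW} and for the circular $\beta$ ensemble \cite{LN}. For restricted exponents they were obtained for the orthogonal and symplectic groups \cite{FK} and for the Gaussian orthogonal and symplectic ensembles \cite{Ki}. The single-time case of (\ref{FH}) with $\beta_0=\beta=2$ is a Fisher-Hartwig formula of \cite{DIK}. Formulas of this type for general $\beta$ were conjectured in \cite{FF}.

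In space-time, the Gaussian field was found by Spohn \cite{Sp}. The closest earlier results are those of Bourgade and Falconet \cite{BF} and Keles \cite{Ke}. They proved multi-time Fisher-Hartwig asymptotics and convergence to a Liouville area measure for the unitary and Hermitian dynamics, in equilibrium and at $\beta=2$. For the orthogonal-unitary crossover, fluctuations of the counting function are studied in \cite{Ca}. To our knowledge, neither (\ref{FH}) out of equilibrium nor a joint limit of area and boundary length measures has been obtained for a matrix model.

Our method is dynamical. The use of characteristics follows \cite{HL}. Driving two systems by the same noise is an idea of \cite{BEYY,LSY}, applied to characteristic polynomials in \cite{BLZ}. The weighted sum (\ref{Q}) is a quadratic variant of Bourgade's observable \cite{B}. It compares two different nonlinear systems directly and needs no level repulsion. From it we deduce that the microscopic parts of $Z$ at separated points are conditionally independent, up to small errors. Both theorems follow from this fact.

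In \S 2 we derive the dynamical equations and a local law. In \S 3 the polynomial is described, off the real axis, by a Gaussian field. The comparison on the real axis is made in \S 4, and the theorems are proved in \S 5. In \S 6 we return to the Bogoliubov-deGennes model.

\section{Dynamical Equations}

\subsection{Periodic Particle Systems}

Put $n=2N$ and pass to the variables $u=n\theta/(2\pi)$ and $t=n\tau/(2\pi^2)$. A configuration is a nondecreasing sequence $(x_j)_{j\in\Z}$ with $x_{j+n}=x_j+n$. An example is the lattice $e_j=j-\frac12$. Sums over $\Z$ are taken symmetrically, and
\[
\kappa(\zeta)=\frac\pi n\cot\frac{\pi\zeta}n=\sum_{k\in\Z}\frac1{\zeta+kn},
\qquad \bar x=\frac1n\sum_{j=1}^n(x_j-e_j).
\]
We consider the equations
\begin{equation}
\dd x_j=\sigma\,\dd B_j+\Bigl[\sum_{l\ne j}\frac1{x_j-x_l}+a\,\kappa(2x_j)\Bigr]\dd t,
\qquad B_{j+n}=B_j,
\label{SDE}
\end{equation}
with $\sigma^2=2/\beta$, in two forms.
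\begin{itemize}
\item In a \emph{ring system}, $a=0$ and $B_1,\dots,B_n$ are independent. Its equilibrium is the circular $\beta$ ensemble.
\item In a \emph{wall system}, $a=1$, $x_{1-j}=-x_j$, $B_{1-j}=-B_j$, and $B_1,\dots,B_N$ are independent. This is (\ref{MODEL}), with walls at $N\Z$. Its equilibrium is $\psi^\beta$, and $\bar x=0$.
\end{itemize}
For every $\beta>0$ both systems have unique strong solutions, and each term of the drift is locally integrable in time \cite{CL,De}. In particular the particles are distinct at almost every time.

A \emph{lattice system} starts from $(e_j)$ at some time $t_0$ and runs for a time at most $n$. A \emph{main system} starts at time $-2n\log n$ and runs until a time $O(n)$. It is either a ring system in equilibrium, or a wall system started from $\psi^{\beta_0}$ with $\sigma^2=2/\beta_0$ for $t<0$ and $\sigma^2=2/\beta$ for $t>0$. For $t\ge0$ the latter is the process of the theorems. For a main system we put $t_0=-n\log n$, and we translate the ring so that $\bar x(t_0)=0$.

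For $r=\Im\zeta>0$ define
\begin{equation}
\Phi(\zeta)=i\pi\bar x+\sum_{j=1}^n\log\bigl(1-e^{2\pi i(\zeta-x_j)/n}\bigr),
\qquad S=-\Phi'=\sum_{j\in\Z}\frac1{x_j-\zeta}-i\pi .
\end{equation}
Then $\partial\Phi/\partial x_j=\kappa(x_j-\zeta)$. The function $F=e^\Phi$ is entire, and $|F_t(u)|=Z(\theta,\tau)$ for the main wall system. For the lattice, $\Phi=\log(1+e^{2\pi i\zeta})$. For every configuration,
\begin{equation}
n^{-1}|\Phi-i\pi\bar x|+|S|+n|S'|\le Ce^{-2\pi r/n},\qquad r\ge n .
\label{FAR}
\end{equation}

The addition formula for the cotangent gives
\[
\sum_{j=1}^n\kappa(x_j-\zeta)\sum_{l\ne j}\frac1{x_j-x_l}=-i\pi S-\frac12S^2+\frac12S' .
\]
For a symmetric configuration it also gives
\[
\sum_{j=1}^n\kappa(x_j-\zeta)\kappa(2x_j)=\kappa(2\zeta)(S+i\pi)-\frac{\pi^2}n .
\]
Put $g(\zeta)=-\frac a2\log(1-e^{4\pi i\zeta/n})$, so that $g'=-a(\kappa(2\zeta)+i\pi/n)$. We call $\zeta_s=\zeta+i\pi(t-s)$, $s\le t$, the \emph{characteristic} through $(\zeta,t)$. It\^o's formula yields
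\begin{equation}
\dd(\Phi_s-g)(\zeta_s)=\sigma\sum_{j=1}^n\kappa(x_j-\zeta_s)\,\dd B_j
-\Bigl[\frac{S^2}2+\frac{\sigma^2-1}2S'-a\kappa(2\zeta_s)S\Bigr]\dd s .
\label{ITO}
\end{equation}

\subsection{The Local Law}

\begin{lemma}
There is $C_0$ such that, for each of the above systems and each $\varphi\ge C_0$, with probability at least $1-n^Ce^{-c\varphi^2}$,
\begin{equation}
|S_t(\zeta)|\le\varphi/\Im\zeta\qquad\text{for all }t\ge t_0,\ \Im\zeta\ge C_0\varphi .
\label{LL}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{FAR}) we may assume $\varphi\le n$, and only heights below $n\log n$ are in question. We prove the bound on a set of pairs $(\zeta,t)$ with $r=\Im\zeta\ge C_0\varphi$. For a lattice system we take all such pairs. For a main system we take those whose characteristic has height at least $n\log n$ at the starting time; this includes all pairs with $t\ge t_0$. At each time the set is a half plane, and at the starting time $|S|\le1/r$ on it. Stop when $|S|=\varphi/r$ first occurs on the set.

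Write $m=S+i\pi$. We have $|m'|\le\Im m/r$ and $|m''|\le2\Im m/r^2$, and $r\Im m(u+ir)$ increases with $r$. Before the stopping time, the bound at height $r$ therefore gives $|S|\le C$ at height $r/2$. The three lines theorem gives $|S|\le C(\varphi/r)^{1/2}$ above the height $3r/4$. Hence $|S'|\le C\varphi^{1/2}r^{-3/2}$ at height $r$. Moreover $|g'|\le C/r$, and
\[
|S''|+|(\kappa(2\zeta)S)'|\le C/r^2,
\]
by $|\kappa'|\le r^{-2}$, $|\kappa|\le r^{-1}+\pi/n$ and (\ref{FAR}).

Differentiate (\ref{ITO}) in $\zeta$ and integrate along a characteristic down to height $r$. The initial value, the drift and the terms in $g'$ contribute at most $C(\varphi/r)^{3/2}+C/r$. This is less than $\varphi/(4r)$ if $C_0$ is large. Since $\sum_{j=1}^n|\kappa'(x_j-\zeta)|^2\le C/r^3$, the stopped martingale has quadratic variation at most $C/r^2$. Its supremum thus exceeds $\varphi/(8r)$ with probability at most $Ce^{-c\varphi^2}$.

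Take a union bound over dyadic heights and over a grid of characteristics of mesh $n^{-10}$, and use the bound on $S'$ between grid points. Outside the exceptional event we get $|S|\le3\varphi/(4r)$ up to the stopping time. By continuity, that time does not occur.
\end{proof}

\section{Description in terms of a Gaussian Field}

Put $\ell=(\log n)^2$. With $\zeta_s$ the characteristic through $(\zeta,t)$, define the Gaussian variables
\begin{equation}
G_{t',t}(\zeta)=g(\zeta)-g(\zeta_{t'})+\int_{t'}^t\sigma\sum_{j=1}^n\kappa(e_j-\zeta_s)\,\dd B_j(s),
\qquad G_t=G_{t_0,t}.
\end{equation}

\begin{lemma}
Fix a characteristic. With probability at least $1-e^{-c\ell^2}$ the following holds. For all $t\ge t_0$ and all $j$,
\begin{equation}
|x_j(t)-e_j|\le\ell^2,\qquad \sup_{\Im\zeta\ge C_0\ell}|\Phi_t(\zeta)|\le\ell^2 .
\label{RIG}
\end{equation}
For all $(\zeta,t)$ on the characteristic with $\ell^4\le\Im\zeta\le n$, and all $t_0\le t'\le t$,
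\begin{equation}
\Phi_t(\zeta)=\Phi_{t'}(\zeta_{t'})+G_{t',t}(\zeta)+O(\ell^3/\Im\zeta).
\label{GA}
\end{equation}
\end{lemma}

\begin{proof}
Use (\ref{LL}) with $\varphi=\ell$. On the ring, $\bar x$ is a Brownian motion of total variance $O(\log n)$, so we may assume $|\bar x|\le\ell\log n$. Integrating $S$ from $i\infty$ gives $|\Phi|\le C\ell\log n$ at heights at least $r_0=C_0\ell$.

The function $\pi^{-1}\Im\Phi$ is the Poisson integral of the periodic function $E(u)=u-\max\{j:x_j<u\}$. Since $E(u)-u$ is nonincreasing, there is an interval of length $20r_0$ on which $E$ or $-E$ is at least $\|E\|_\infty-21r_0$. Seen from height $r_0$ above its midpoint, this interval has harmonic measure greater than $0.9$. Hence $\|E\|_\infty\le C\ell\log n$, and (\ref{RIG}) follows.

At height $r$ the drift in (\ref{ITO}) is at most $C\ell^2/r^2+C\ell/(nr)$. Its integral is within the error in (\ref{GA}). As long as (\ref{RIG}) holds,
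\[
\sum_{j=1}^n|\kappa(x_j-\zeta)-\kappa(e_j-\zeta)|^2\le C\ell^4/r^3 .
\]
Replacing $x_j$ by $e_j$ therefore changes the stochastic integral, down to height $r$, by a martingale of quadratic variation at most $C\ell^4/r^2$. The exponential martingale inequality at dyadic heights completes the proof.
\end{proof}

From now on we assume $t\ge-n$ for main systems. Then $\Phi_{t_0}(\zeta_{t_0})=O(1/n)$ for all our systems, and so $\Phi_t(\zeta)=G_t(\zeta)+O(\ell^3/\Im\zeta)$.

An event is called \emph{likely} if its complement has probability $O(n^{-k})$ for every $k$. For a positive random variable $B$, we write $A\prec B$ if $\|A/B\|_q\le n^{o(1)}$ for every $q\ge1$. By H\"older's inequality,
\begin{equation}
A\prec B\ \text{ implies }\ \E|A|\le n^{o(1)}\E B
\label{HOL}
\end{equation}
whenever $\log B$ is Gaussian with variance $O(\log n)$.

\begin{lemma}
Put $Y_t(u)=\exp\Re G_t(u+i\ell^4)$. Then
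\[
\sup\{|F_t(\zeta)|:\ |\Re\zeta-u|\le\ell^3,\ |\Im\zeta|\le1\}\prec Y_t(u).
\]
\end{lemma}

\begin{proof}
Let $\varphi_*$ be the least number $2^kC_0$, $k\ge0$, for which (\ref{LL}) holds. By Lemma 1, $\varphi_*>\varphi$ has probability at most $n^Ce^{-c\varphi^2}$. The function
\[
e^{\pi r}|F(u'+ir)|=\prod_{j=1}^n|2\sin(\pi(u'+ir-x_j)/n)|
\]
is even in $r$ and increases with $|r|$. We may thus raise $\zeta$ to the height $C_0\varphi_*$ at the cost of a factor $e^{C\varphi_*}$.

Suppose that $\varphi_*\le\ell$ and that the conclusion of Lemma 2 holds. Integrating (\ref{LL}) vertically and then horizontally to $u+i\ell^4$ bounds the supremum by $e^{C\varphi_*\log\ell}\,Y_t(u)$. Every moment of the first factor is $n^{o(1)}$.

The remaining event has probability $O(e^{-c\ell^2})$. On it we integrate up to $i\infty$ and obtain the bound $e^{C\varphi_*\log n}$, whose $q$-th moment is at most $e^{C_q\ell}$. The moments of $1/Y_t(u)$ are polynomial in $n$, so this event is negligible.
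\end{proof}

Let us identify $G$ for the main wall system. We expand
\[
\kappa(e_j-\zeta)=\frac{i\pi}n\Bigl(1+2\sum_{k\ge1}e^{2\pi ik(\zeta-e_j)/n}\Bigr).
\]
The sums $2n^{-1/2}\sum_{j=1}^N\sin(2\pi ke_j/n)B_j$, $1\le k<N$, are independent standard Brownian motions. Rescale them to the time $\tau$. Complete them by independent noise to Brownian motions $\tilde B_k$ for all $k\ge1$ and all real times. Put
\[
A_k(\tau)=\sqrt2\int_{-\infty}^\tau\sigma e^{-k(\tau-s)}\dd\tilde B_k(s),
\qquad X_\delta(\theta,\tau)=\sum_{k\ge1}e^{-k\delta}A_k(\tau)\cos k\theta .
\]
Since $K=2\sum_kk^{-1}e^{-k\tau}\cos k\theta\cos k\theta'$, the field $X=X_0$ has the covariance (\ref{COV}) on $\Sigma$. This is the coupling of Theorem 2.

For $r\ge\ell^4$ the modes $k\ge N$ and the times before $t_0$ are negligible. With $\delta=2\pi r/n$ we obtain
\begin{equation}
\Re G_t(u+ir)=-\tfrac12\log|1-e^{2i\theta-2\delta}|+X_\delta(\theta,\tau)
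\label{GX}
\end{equation}
up to a Gaussian error of $L^2$ norm $O(1/n)$. We shall mainly use $\hat X_\delta(\theta,\tau)=X_\delta(\theta,\tau-\delta)$. Its covariance on $\Sigma$ is
\begin{equation}
\frac1\beta K(\theta,\theta';|\tau-\tau'|+2\delta)
+bK\bigl(\theta,\theta';\max\{\tau+\tau',|\tau-\tau'|+2\delta\}\bigr).
\label{COVD}
\end{equation}
For the main ring system, the same expansion shows that $\Re G_t(u+ir)$ is centered with variance $-\beta^{-1}\log(1-e^{-2\delta})+O(1/n)$.

\section{Comparison on the Real Axis}

Fix $0<\alpha<1/100$ and introduce the scales
\begin{equation}
h=n^\alpha,\quad\rho=h^9,\quad\eta=h^{10},\quad\eta'=h^{11},\quad R=h^{20},\quad L=h^{21}.
\end{equation}
Let $x$ be a main system. Let $(u,t)$, $t\ge0$, be a point such that $\sigma$ is constant on $(t-\eta,t)$. We distinguish two cases.
\begin{itemize}
\item[(W)] $x$ is a wall system and $u\in N\Z$.
\item[(I)] $x$ is a ring system, or $u$ is at distance at least $2R$ from $N\Z$.
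\end{itemize}
Let $y$ be a lattice system started at time $t-\eta$, with the same $\sigma$. We take a wall system in case (W) and a ring system in case (I). It is driven by the Brownian increments of $x$ for the labels in
\[
J=\{j:|e_j-u|\le R\}.
\]
Those of its Brownian motions which are not thereby determined are new and independent. Superscripts indicate the system.

\begin{proposition}
Let the complex variable $D$ be jointly Gaussian with the noise, and let $\|D-G^x_{t-\eta}(u+i\pi\eta)\|_2\le C/h$. Then
\begin{equation}
|F^x_t(u)|-e^{\Re D}\,|F^y_t(u-\Im D/\pi)|\prec h^{-1/4}\,Y^x_t(u).
\label{COMP}
\end{equation}
\end{proposition}

The proof occupies the rest of this section. Put $D_0=\Phi^x_{t-\eta}(u+i\pi\eta)$ and $u_0=\Im D_0/\pi$. It is likely that $|D-D_0|\le\ell^3/h$ and $|u_0|\le\ell^2$. In case (W), $u_0=0$ by symmetry.

\subsection{Local Averages}

Fix $u'$ with $|u'-u|\le\rho$. Put $r_s=h+\pi(t-s)$ and $\zeta_s=u'+ir_s$. We claim that it is likely that
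\begin{equation}
\Phi^x_s(\zeta_s)-\Phi^y_s(\zeta_s)=D_0+O(\ell^3/h),\qquad t-\eta\le s\le t .
\label{AVG}
\end{equation}
Apply (\ref{GA}) to both systems with $t'=t-\eta$. By (\ref{LL}), the initial terms differ by $D_0+O(\ell\rho/\eta)$. The terms in $g$ agree in case (W) and are $O(\eta/R)$ in case (I). The stochastic integrals over $J$ cancel. What remains of them is a Gaussian martingale of variance $O(\eta/R)$. This proves (\ref{AVG}).

\subsection{Individual Particles}

Put $w_j=x_j-y_j-u_0$ and $z_j=(x_j+y_j)/2$. We next show that, for every $\varepsilon'>0$, it is likely that
\begin{equation}
|w_k(t)|\le n^{\varepsilon'}h^{-1/2}\qquad\text{whenever }|e_k-u|\le\rho .
\label{PART}
\end{equation}
Take $u'=e_k$. For $t-\rho\le s\le t$ define
\begin{equation}
Q=\sum_{j\in\Z}\chi_jw_j^2,\qquad\chi_j=\chi(z_j),\qquad\chi(z)=\Im\frac1{z-\zeta_s}.
\label{Q}
\end{equation}
By periodicity, $Q$ is a smooth function of finitely many coordinates. Writing $r=r_s$ and $\zeta=\zeta_s$, we have $|\chi'|\le\chi/r$ and $|\chi''|\le C\chi/r^2$.

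We work up to the first time at which (\ref{AVG}), or (\ref{RIG}) for either system, fails. Before that time $|w_j|\le3\ell^2$ and
\begin{equation}
\sum_l\frac1{z_l-\zeta}=i\pi+O(\ell^2/r),\qquad
\sum_{j\notin J}\chi_j\le\frac{Cr}R,\qquad
\sum_j\chi_jw_j=O(\ell^4/h).
\label{APR}
\end{equation}
The last bound follows from (\ref{AVG}), because $\Im(\Phi^x-\Phi^y)=\sum_j\int_{y_j}^{x_j}\chi$. We now estimate the three contributions to $\dd Q$.

\medskip\noindent\emph{The pair interaction.}
Put $K_{jl}=[(x_j-x_l)(y_j-y_l)]^{-1}>0$. The pair interaction gives $w_j$ the drift $\sum_lK_{jl}(w_l-w_j)$, and it gives $z_j$ the drift $\sum_lK_{jl}(z_j-z_l)$. By the symmetry of $K_{jl}$, its contribution to the drift of $Q$ is
\begin{equation}
-{\cal D}+\sum_jw_j^2\sum_{l\ne j}K_{jl}\bigl[\chi_l-\chi_j-\chi'(z_j)(z_l-z_j)\bigr],
\label{PAIR}
\end{equation}
where ${\cal D}=\sum_{j\ne l}K_{jl}\chi_j(w_j-w_l)^2$. The square bracket equals
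\[
(z_l-z_j)^2\,\Im\frac1{(z_j-\zeta)^2(z_l-\zeta)},
\]
and we have the identity
\begin{equation}
K_{jl}(z_j-z_l)^2=1+\tfrac14K_{jl}(w_j-w_l)^2 .
\label{ID}
\end{equation}
The second term of (\ref{ID}) contributes at most $C\ell^4{\cal D}/r^2$ to (\ref{PAIR}). By (\ref{APR}), the first term contributes
\[
\sum_jw_j^2\,\Im\frac{i\pi}{(z_j-\zeta)^2}+O(\ell^2Q/r^2).
\]
This last sum is cancelled exactly by the time derivative of $\chi$.

To bound ${\cal D}$ from below, note that $K_{jl}\ge(z_j-z_l)^{-2}$ by (\ref{ID}), and that
\[
\chi_j+\chi_l=\chi_j\chi_l\,\frac{|z_j-\zeta|^2+|z_l-\zeta|^2}r\ge\chi_j\chi_l\,\frac{(z_j-z_l)^2}{2r}.
\]
Together with (\ref{APR}), this gives
\begin{equation}
{\cal D}\ge\frac1{4r}\sum_{j,l}\chi_j\chi_l(w_j-w_l)^2\ge\frac{(\pi-o(1))Q-C\ell^8/h^2}{2r}.
\end{equation}

\medskip\noindent\emph{The wall drift.}
In case (W) the label $j$ contributes
\[
2\chi_jw_j[\kappa(2x_j)-\kappa(2y_j)]+\tfrac12\chi'(z_j)w_j^2[\kappa(2x_j)+\kappa(2y_j)].
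\]
The first term is nonpositive, since $x_j$ and $y_j$ lie between the same two walls. The ratio of the second bracket to the first has modulus $|\sin(4\pi z_j/n)/\sin(2\pi w_j/n)|$. So the first term dominates when $z_j$ is within $r$ of a wall. Otherwise the second term is $O(\chi_jw_j^2/r^2)$. The total is at most $CQ/r^2$.

In case (I) only $x$ can have a wall drift. With $f(x,y)=\chi(\frac{x+y}2)(x-y-u_0)^2$, the label $j$ contributes $\kappa(2x_j)f_x(x_j,y_j)$. This is $O(\ell^2\chi_j/R)$ for $j\in J$. It is $O(\ell^2\chi_j)$ whenever $e_j$ is at distance at least $\ell^3$ from the walls. The other labels lie outside $J$ and form mirror pairs $j>j'$. Such a pair contributes
\[
\kappa(x_j-x_{j'})\,[f_x(x_j,y_j)-f_x(x_{j'},y_{j'})].
\]
On $[x_{j'},x_j]\times[y_{j'},y_j]$ we have $f_{xx}\le C\chi_j$ and
\[
f_{xy}=\tfrac14\chi''\,(x-y-u_0)^2-2\chi<0 .
\]
Since $0<\kappa(x_j-x_{j'})\le1/(x_j-x_{j'})$, the pair contributes at most $C\chi_j$. The total is at most $C\ell^2r/R$.

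\medskip\noindent\emph{The noise.}
For $j\in J$ the difference $w_j$ has no martingale part. The It\^o correction is therefore at most $CQ/r^2+Cr/R$. The absolute values of the coefficients of the Brownian differentials add up to at most $CQ/r+C\ell^2r/R$.

\medskip
Put $q_*=\ell^9/h^2$ and $V=Q+q_*$. Since $\pi/2>1$ and $r^2/R\le C/h^2$, these estimates combine to give
\[
\dd V\le\frac{2q_*-V}r\,\dd s+\dd{\cal M},\qquad
\dd\langle{\cal M}\rangle\le\frac{CV^2}{r^2}\,\dd s,
\]
with a martingale ${\cal M}$. Set $V=0$ after the stopping time. For fixed $q\ge2$ and large $n$, It\^o's formula and Young's inequality yield
\[
\dd\,\E V^q\le\Bigl(-\frac{\pi q}{4r}\,\E V^q+\frac{C_qq_*^q}r\Bigr)\dd s .
\]
Multiply by $r^{-q/4}$ and integrate, using $\dd r=-\pi\,\dd s$. Since $V\le C\ell^4$ initially,
\[
\|V(t)\|_q\le C_q\bigl(\ell^4(h/\rho)^{1/4}+q_*\bigr)\le C_q\ell^9/h^2 .
\]
At time $t$ we have $\chi_k\ge c/h$, so that $w_k^2\le ChV$. Markov's inequality and a union bound over $k$ prove (\ref{PART}).

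\subsection{The Polynomial}

Put $h_-=h^{-1/4}$. For every configuration,
\[
\log\frac{|F(u+ih_-)|}{|F(u+ih)|}=\pi(h-h_-)+\sum_{j\in\Z}\phi(x_j-u),
\qquad\phi(z)=\frac12\log\frac{z^2+h_-^2}{z^2+h^2}.
\]
Here $|\phi'(z)|\le C\min\{1/h_-,\,1/|z|,\,h^2/|z|^3\}$. We compare this expression for $x$ at $u$ with the one for $y$ at $u-u_0$.

By (\ref{PART}) and (\ref{RIG}), the labels with $|e_j-u|\le\rho$ give a difference $O(n^{\varepsilon'}\ell^2h^{-1/4})$. The other labels give $O(\ell^2h^2/\rho^2)$. At height $h$ we use (\ref{AVG}), and we move by $u_0$ with the help of (\ref{LL}). Thus it is likely that
\[
|F^x_t(u+ih_-)|=e^{\Re D}\,|F^y_t(u-u_0+ih_-)|\,\bigl(1+O(n^{2\varepsilon'}h^{-1/4})\bigr).
\]

The two arguments are within $2h_-$ of those in (\ref{COMP}). By Cauchy's estimate, moving them changes $F^x$ and $F^y$ by at most $Ch_-$ times the suprema in Lemma 3. The proof of (\ref{AVG}), carried out at height $\ell^4$, shows that $e^{\Re D}Y^y_t(u)\le CY^x_t(u)$ is likely.

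Finally, $|F^x_t(u)|$, $e^{\Re D}$, $\sup_{\mathbb R}|F^y_t|$ and $1/Y^x_t(u)$ have polynomially bounded moments, by Lemma 3 or because their logarithms are Gaussian. So the unlikely events do not contribute. As $\varepsilon'$ is arbitrary, Proposition 4 follows. \qed

\section{Asymptotic Correlations}

\subsection{Conditional Independence}

Let ${\cal P}$ be an $L$-separated set of points $p=(u,t)$ with $0\le t\le Cn$, distances being measured in the variables $(u,t)$. Its size may grow with $n$. For the ring we need only a single point. Attach to each point an exponent $\gamma_p$ from a fixed finite set of positive numbers. Write $Z_p=|F_t(u)|$ and $Y_p=Y_t(u)$.

\begin{proposition}
There are a $\sigma$-field ${\cal F}$, complex variables $H_p$ which are ${\cal F}$-measurable and jointly Gaussian with the noise, and variables $\xi_p\ge0$ which are independent given ${\cal F}$, such that, uniformly in ${\cal P}$ and $p$,
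\begin{gather}
\|H_p-G_{t-\eta'}(u+i\pi\eta')\|_2\le1/h,\label{H}\\
Z_p^{\gamma_p}-\xi_p\prec n^{-c}\,Y_p^{\gamma_p},\qquad\xi_p\prec Y_p^{\gamma_p},\label{XI}\\
\E[\xi_p\mid{\cal F}]=\lambda_p\,e^{\gamma_p\Re H_p}\bigl(1+O(n^{-c})\bigr).\label{CE}
\end{gather}
The number $\lambda_p$ depends only on $n,\alpha,\gamma_p,\beta_p$ and on whether $p$ is in case (W) or in case (I).
\end{proposition}

\begin{proof}
Attach to $p$ the box $J\times[t-\eta',t]$ of labels and times, together with its periodic images and, for a wall system, its mirror images. The boxes of different points are disjoint. Let ${\cal F}$ be generated by the Brownian increments outside all the boxes, and put
\[
H_p=\E[G_{t-\eta'}(u+i\pi\eta')\mid{\cal F}].
\]
The box of $p$ does not enter $G_{t-\eta'}$. The box of another point $p'$ contributes a variance $O(R\eta'/|p-p'|^2)$. The sum over $p'$ is $O(R\eta'L^{-2}\log n)$, which proves (\ref{H}).

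For each $p$ construct the system $y$ of \S 4, with independent new noises for different points. With $\zeta_s=u+i\pi(t-s)$, put
\[
V_p=g^y(\zeta_{t-\eta})-g^y(\zeta_{t-\eta'})+\int_{t-\eta'}^{t-\eta}\sigma\sum_{j\in J}\kappa(e_j-\zeta_s)\,\dd B_j .
\]
The omitted labels have variance $O(\eta'/R)$, and the use of $g^y$ in place of $g^x$ costs $O(\eta'/R)$. Proposition 4 therefore applies to $D=H_p+V_p$. Define
\[
\xi_p=e^{\gamma_p\Re D}\,|F^y_t(u-\Im D/\pi)|^{\gamma_p}.
\]
Then (\ref{XI}) follows from Proposition 4 and Lemma 3. The pairs $(V_p,y)$ for different $p$ are independent of each other and of ${\cal F}$. Hence the $\xi_p$ are independent given ${\cal F}$.

Also $V_p$ is independent of $y$. With $\Psi(z)=\E|F^y_t(z)|^{\gamma_p}$ we get
\[
\E[\xi_p\mid{\cal F}]=e^{\gamma_p\Re H_p}\,
\E\Bigl[e^{\gamma_p\Re V_p}\,\Psi\Bigl(u-\frac{\Im H_p+\Im V_p}\pi\Bigr)\Bigm|{\cal F}\Bigr].
\]
In case (W), $H_p$ and $V_p$ are real by symmetry, and (\ref{CE}) holds with no error.

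In case (I), the law of $y$ is invariant under $(y_j)\mapsto(y_{j-1}+1)$. So $\Psi\ge0$ has period $1$. The squares of the real and imaginary parts of $(z-ir)^{-1}$ both have integral $\pi/(2r)$. It follows that $\Re V_p$ and $\Im V_p$ both have variance $\beta_p^{-1}\log h+O(1/h)$. The weight $e^{\gamma_p\Re V_p}$ only shifts the mean of $\Im V_p$. A Gaussian variable whose variance is a positive multiple of $\log n$ has density $1+O(n^{-c})$ modulo $1$, whatever its mean. Thus (\ref{CE}) holds with $\lambda_p=h^{\gamma_p^2/(2\beta_p)}\int_0^1\Psi$.
\end{proof}

\subsection{Joint Moments}

We prove Theorem 1. Choose $\alpha<\varepsilon/21$ and put $\delta=2\pi^2\eta'/n$. Proposition 5, Lemma 3 and (\ref{HOL}) give
\begin{equation}
\E\prod_pZ_p^{\gamma_p}=\bigl(1+O(n^{-c})\bigr)\prod_p\lambda_p\cdot\E e^{\sum_p\gamma_p\Re H_p}
+O\Bigl(n^{-c}\,\E\prod_pY_p^{\gamma_p}\Bigr).
\label{MOM}
\end{equation}

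To find $\lambda_p$ in case (I), apply (\ref{MOM}) to one point of the ring in equilibrium at the index $\beta_p$, and average over $u\in[0,n]$. The average of the left side is $M_{\beta_p}(\gamma_p)$. By (\ref{MB}), $\E Y_p^{\gamma_p}\le CM_{\beta_p}(\gamma_p)$. Hence
\begin{equation}
\lambda_p=\bigl(1+O(n^{-c})\bigr)M_{\beta_p}(\gamma_p)\,(1-e^{-2\delta})^{\gamma_p^2/(2\beta_p)}.
\label{LI}
\end{equation}
In case (W), apply (\ref{MOM}) to a wall point of the wall system in equilibrium at the index $\beta_p$. Using (\ref{WB}) and (\ref{GX}), we obtain in the same way
\begin{equation}
\lambda_p=\bigl(1+O(n^{-c})\bigr)W_{\beta_p}(\gamma_p)\,(1-e^{-2\delta})^{\gamma_p/2+\gamma_p^2/\beta_p}.
\label{LW}
\end{equation}

We return to (\ref{MODEL}). By (\ref{H}) and (\ref{GX}), up to errors $O(n^{-c})$, the variable $\Re H_p$ has mean $-\frac12\log|1-e^{2i\theta-2\delta}|$, and the covariances are given by (\ref{COVD}). The variance is
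\[
\beta_p^{-1}K(\theta,\theta;2\delta)+I_p .
\]
By separation, the covariance of two distinct points is ${\cal C}(p,p')+O(\eta'/L)$. Off the walls we also have $|1-e^{2i\theta-2\delta}|=2\sin\theta\,(1+O(\eta'/L))$. The powers of $1-e^{-2\delta}$ cancel against (\ref{LI}) and (\ref{LW}). The first term of (\ref{MOM}) is therefore the right side of (\ref{FH}).

The same Gaussian computation applies to $\E\prod_pY_p^{\gamma_p}$. Up to bounded factors, it gives the right side of (\ref{FH}) with $N$ replaced by $N/\ell^4$ in the asymptotic forms (\ref{MB}) and (\ref{WB}). So the second term of (\ref{MOM}) is a relative error $O(n^{-c})$. \qed

\subsection{Multiplicative Chaos}

We prove Theorem 2. Both random measures have Lebesgue measure as their expectation. We may therefore assume that $f$ vanishes outside a compact subset $\Lambda'$ of $\Lambda$. Choose $q\in(1,2]$ and $\alpha$ so that
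\begin{equation}
qv\gamma^2/2<d(1-21\alpha).
\label{SUB}
\end{equation}
Let ${\cal P}$ be the intersection of $\Lambda'$ with a translate of the $d$-dimensional grid of mesh $\Delta=2\pi^2L/n$ in the variables $(\theta,\tau)$. Proposition 5 applies to ${\cal P}$ with $\gamma_p=\gamma$. Consider
\begin{equation}
\Delta^d\sum_{p\in{\cal P}}f(p)\frac{Z_p^\gamma}{\E Z_p^\gamma}.
\label{SUM}
\end{equation}
We make three replacements in this sum, each with an error $o(1)$ in $L^1$.

First we replace $Z_p^\gamma$ in the numerator by $\xi_p$. By (\ref{XI}), (\ref{HOL}) and the bound $\E Y_p^\gamma\le C\,\E Z_p^\gamma$ of \S 5.2, the error is $O(n^{-c})$.

Next we replace $\xi_p$ by $\E[\xi_p\mid{\cal F}]$. The variance of $\log Y_p$ is at most $v\log n+C$, so
\[
\E\xi_p^q\le n^{q(q-1)v\gamma^2/2+o(1)}\,(\E Z_p^\gamma)^q .
\]
For independent centered variables, $\E|\sum_iW_i|^q\le2\sum_i\E|W_i|^q$ \cite{BE}. We apply this conditionally on ${\cal F}$. Since $|{\cal P}|\le C\Delta^{-d}$, the $q$-th moment of the error is at most
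\[
\Delta^{d(q-1)}\,n^{q(q-1)v\gamma^2/2+o(1)},
\]
which tends to zero by (\ref{SUB}).

Finally, (\ref{CE}) and the one-point case of (\ref{MOM}) give
\[
\frac{\E[\xi_p\mid{\cal F}]}{\E Z_p^\gamma}=\bigl(1+o(1)\bigr)\frac{e^{\gamma\Re H_p}}{\E e^{\gamma\Re H_p}} .
\]
The centered part of $\Re H_p$ differs from $\hat X_\delta(p)$ by a Gaussian variable of variance $O(h^{-2})$. Under the weight $e^{\gamma\hat X_\delta(p)}$ this variable has the same variance and mean $O(h^{-1}\sqrt{\log n})$. So the last fraction can be replaced by $e^{\gamma\hat X_\delta(p)}/\E e^{\gamma\hat X_\delta(p)}$.

All these bounds are uniform in the translate of the grid. Averaging (\ref{SUM}) over the translates, we obtain
\begin{equation}
\E\left|\int_\Lambda f\Bigl(\frac{Z^\gamma}{\E Z^\gamma}
-\frac{e^{\gamma\hat X_\delta}}{\E e^{\gamma\hat X_\delta}}\Bigr)\dd p\right|\longrightarrow0 .
\end{equation}

It remains to let $\delta\to0$ for the Gaussian field. We use Shamov's approximation theorem \cite{Sh}. Suppose that jointly Gaussian fields converge in probability when tested against $L^2$ functions, that their covariance kernels converge in measure to that of the limit, and that the total masses of their chaos measures are uniformly integrable. Then the integrals of $f$ against these measures converge in $L^1$ to the integral against the chaos of the limit field.

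On $\Lambda'\times\Lambda'$, the covariances and cross covariances of the fields $\hat X_\delta$ converge to ${\cal C}$ in $L^2$, by dominated convergence. This gives the first two conditions. The kernel (\ref{COVD}) is at most $-v\log(|p-p'|+\delta)+C$ there. Since $v\gamma^2<2d$, Kahane's convexity inequality and moment bound \cite{Ka} show that the masses are bounded in $L^{q'}$ for some $q'>1$. This gives the third condition. \qed

\section{Bogoliubov-deGennes Matrix Model}

Take $(\beta_0,\beta)=(1,2)$. Then (\ref{MODEL}) is the radial part of a Brownian motion $U_\tau$ on the group $USp(2N)$, whose equilibrium is the circular ensemble of class $C$. It starts from $U_0=WW^{\rm T}$, with $W$ Haar distributed. This is the circular ensemble of class $CI$, with eigenangle density proportional to $\psi$. We have $Z(\theta,\tau)=|\det(1-e^{i\theta}U_\tau)|$.

The field $\sqrt2X$ has the covariance
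\[
K(\theta,\theta';|\tau-\tau'|)+K(\theta,\theta';\tau+\tau').
\]
It is the Gaussian free field on $\Sigma$ with Neumann conditions on all three sides, with its average over $\theta$ removed. The condition for Neumann reflection at $\tau=0$ is $\beta=2\beta_0$. This is precisely the relation produced by free end points, whose density $\psi$ is the square root of the bulk density $\psi^2$.

Put $\mathfrak h=\sqrt2\,(X-\frac12\log(2\sin\theta))$ and $\tilde\gamma=\gamma/\sqrt2$. The Liouville area and length measures are $e^{\tilde\gamma\mathfrak h}\dd\theta\,\dd\tau$ and $e^{\tilde\gamma\mathfrak h/2}|\dd p|$, regularized by circle and semicircle averages \cite{DS}. Their expected densities are determined by the mean of $\mathfrak h$ and the regular part of its covariance. Up to constants they are $\Omega(p,\gamma)$ and $\Omega(p,\gamma/2)$.

Theorems 1 and 2 therefore have the following consequence for every $0<\tilde\gamma<2$. The measures
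\begin{equation}
\begin{array}{ll}
N^{-\gamma^2/4}\,|\det(1-e^{i\theta}U_\tau)|^{\gamma}\,\dd\theta\,\dd\tau & \text{in the interior},\\[3pt]
N^{-\gamma^2/8}\,|\det(1-e^{i\theta}U_0)|^{\gamma/2}\,\dd\theta & \text{on the open end},\\[3pt]
N^{-\gamma^2/8-\gamma/4}\,|\det(1\mp U_\tau)|^{\gamma/2}\,\dd\tau & \text{on the open walls}
\end{array}
\end{equation}
converge jointly in law, in the vague topology of each piece. The limits are constant multiples of the Liouville area measure of $\mathfrak h$ and of its length measure on the three sides.

Theorem 1 also resolves the transition from $C$ to $CI$, which is discontinuous on the macroscopic time scale in the local correlations of \cite{N}. For fixed $\gamma>0$ and $0<\theta<\pi$, and for $N^{-1+\varepsilon}\le\tau\le T$,
\begin{equation}
\E Z(\theta,\tau)^\gamma\sim
\frac{M_2(\gamma)\,(2\sin\theta)^{-\gamma/2-\gamma^2/4}}
{|(1-e^{-2\tau})(1-e^{-2\tau+2i\theta})|^{\gamma^2/4}} .
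\end{equation}
At $\tau=N^{-s}$, $0\le s<1$, this is of order $N^{(1+s)\gamma^2/4}$. The exponent thus moves linearly from the class $C$ value $\gamma^2/4$ towards the class $CI$ value $\gamma^2/2$. The change is due to the interaction of the point with its mirror image in the free end.

\section{Conclusion}

For vicious walkers between two walls, and for their extension to all positive Dyson indices, we have obtained the joint moments of positive powers of $Z$ at separated points and the subcritical chaos limits. With free end points, the walls and the final time slice together carry the Liouville length measure of the field that governs the bulk.

We have not treated the soft edge of Nagao's one-wall model, the critical exponents $v\gamma^2=2d$, or moments at a nonzero distance of order $1/N$ from a side. The last regime is that of the quaternion determinants of \cite{N}. It would be of interest to extract from them the function that interpolates between the constants $M_1$ and $M_2$.

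\end{document}
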